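# A SHORT PROOF OF THE GINCHEV–GUERRAGGIO SECOND ORDER OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

Ginchev and Guerraggio gave sufficient conditions, in terms of generalized Riemann type differences, for a nonsmooth function on a finite dimensional space to have a strict local minimum at an interior point of its domain. Their theorem is proved here in a few lines by comparing slopes of chords, without a discrete Taylor formula, a summation or an error estimate. The proof needs only the positivity of the differences, in place of the quadratic lower bound originally assumed. When that bound is kept, the function is shown to grow at least quadratically near the point.

*Keywords:* nonsmooth optimization, second order sufficient conditions, Riemann type differences, quadratic growth.

*AMS subject classification:* 49J52, 90C30.

## 1 Introduction

A strictly convex function has a strict minimum at any point where its directional derivatives are nonnegative. The classical reason is that a chord issuing from the point has a smaller slope when it is made shorter (cf. R. T. Rockafellar [7, Theorem 23.1]). The purpose of this note is to show that the same reason accounts for the main result of I. Ginchev and A. Guerraggio [3, Theorem 2], where the function need be neither convex nor continuous. Their second order hypothesis implies that every short chord near a critical direction can be shortened, by at least a fixed factor, so that its slope drops. Nothing more is needed from it.

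Section 2 fixes the notation. Section 3 proves the theorem in its original setting, an interior point of the domain in a finite dimensional space, under a weaker second order hypothesis. That proof uses only the definitions and formula (1), and the later sections are complements. Section 4 tests the hypothesis on two examples, which lead in Section 5 to refinements on quadratic growth and on lower semicontinuous functions. Section 6 recovers the necessary conditions of [3] from the same formula.

The only earlier proof of the theorem known to us is the one in [3]. It constructs a sequence of intermediate points by induction and expands the function by a discrete Taylor formula with $n$ second differences. It then chooses $n$ so that the weighted sum of these differences absorbs the first order error, and ends with a finite covering of the unit sphere. Summing differences over shrinking scales is a classical method, used by J. Marcinkiewicz and A. Zygmund [6]; see H. Fejzić [1, Theorem 5] for a recent version. In the present proof the induction, the expansion and the estimates are all replaced by the inequality $\inf A\le q\inf A$, with $q<1$, for one sublevel set $A$ of the slope.

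Two ideas are retained from [3]: to move towards the reference point along a ray, and to use the first order condition in a direction close to the critical one. The extraction of a convergent sequence of directions is standard; see for instance V. I. Ivanov [5, proof of Theorem 2]. Looking at the infimum of the set where an inequality holds is familiar from the monotonicity theorems for Dini derivatives.

Other conditions for arbitrary nonsmooth functions, based on Hadamard type derivatives, are given by I. Ginchev [2], by I. Ginchev, A. Guerraggio and M. Rocca [4], and in [5]. Their hypotheses bound the increment of the function from below directly. To deduce the present theorem from them, one would still have to pass from second differences to increments, which is the step simplified here. No result from the cited works is used in our proofs.

## 2 Directional derivatives and finite differences

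Let $X$ be a real Banach space with unit ball $B$ and unit sphere $S$. Let $f:X\to R\cup\{+\infty\}$, and let $x_0$ be an interior point of $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$. The function has a *strict local minimum* at $x_0$ if $f(x)>f(x_0)$ for all $x\ne x_0$ near $x_0$.

The slope of a chord and the lower first order derivative are

$$Q(t,v)=\frac{f(x_0+tv)-f(x_0)}{t}\quad(t>0),\qquad f'_-(x_0,u)=\liminf_{t\to+0,\ v\to u}Q(t,v).$$

For $0<\gamma<1$, the generalized Riemann type difference of [3] is

$$\Gamma(t,\gamma,x_0,v)=\frac{f(x_0+tv)}{1-\gamma}-\frac{f(x_0+\gamma tv)}{\gamma(1-\gamma)}+\frac{f(x_0)}{\gamma}.$$

We use it only where the three values of $f$ are finite. Since $x_0$ is an interior point, this is automatic for bounded $v$ and small $t$. The three coefficients add up to zero, so we may subtract $f(x_0)$ from each value. This gives

$$\Gamma(t,\gamma,x_0,v)=\frac{t}{1-\gamma}\,\bigl(Q(t,v)-Q(\gamma t,v)\bigr).\tag{1}$$

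Formula (1) is the usual recursion for divided differences. It is also the case $n=1$ of the expansion in [3].

The lower second order Riemann type derivative is

$$f''_-(x_0,u)=\liminf_{s\to+0,\ v\to u}\frac{f(x_0+2sv)-2f(x_0+sv)+f(x_0)}{s^2}.$$

The numerator here equals $\frac12\Gamma(2s,\frac12,x_0,v)$.

## 3 Sufficient conditions, general case

**Theorem 1** *Let $X$ be finite dimensional, $f:X\to R\cup\{+\infty\}$ and $x_0\in\operatorname{int}\operatorname{dom}f$. Assume that every $u\ne0$ satisfies either*

*(a) $f'_-(x_0,u)>0$, or*

*(b) $f'_-(x_0,u)=0$, and there are $\delta>0$, $\alpha>0$ and $q\in(0,1)$, depending on $u$, such that for all $t\in(0,\delta)$ and $v\in u+\alpha B$ some $\gamma\in(0,q)$ gives $\Gamma(t,\gamma,x_0,v)>0$.*

*Then $f$ has a strict local minimum at $x_0$.*

Theorem 2 of [3] is the same statement with the last inequality in (b) replaced by the stronger requirement

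$$\Gamma(t,\gamma,x_0,v)\ge\varepsilon t^2,\qquad\text{where }\varepsilon=\varepsilon(u)>0.\tag{2}$$

It is therefore contained in Theorem 1.

**Proof.** Suppose the conclusion fails. Then $Q(t_k,v_k)\le0$ for some $t_k\to+0$ and $v_k\in S$, and by compactness we may assume $v_k\to u\in S$. Hence $f'_-(x_0,u)\le0$, so $u$ satisfies (b).

Fix one $k$ so large that $t_k<\delta$, $v:=v_k\in u+\alpha B$, and $f$ is finite on $x_0+t_kB$. By (b) and (1),

$$\text{for each }t\in(0,t_k]\text{ there is }s\in(0,qt)\text{ with }Q(s,v)<Q(t,v).\tag{3}$$

Taking $t=t_k$, we see that $Q(\cdot,v)$ has a negative value $c$ on $(0,t_k]$. So the set

$$A=\{t\in(0,t_k]\mid Q(t,v)\le c\}$$

is nonempty. By (3), if $t\in A$ then $A$ contains a number smaller than $qt$. Thus $\inf A\le q\inf A$, which forces $\inf A=0$. Consequently $f'_-(x_0,v)\le c<0$, and the direction $v$ satisfies neither (a) nor (b), a contradiction. $\square$

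The sufficient condition in terms of the Riemann type derivative is a special case.

**Corollary 1** ([3, Theorem 1]) *Let $X$ be finite dimensional and $x_0\in\operatorname{int}\operatorname{dom}f$. Assume that for every $u\neq0$ either $f'_-(x_0,u)>0$, or $f'_-(x_0,u)=0$ and $f''_-(x_0,u)>0$. Then $f$ has a strict local minimum at $x_0$.*

**Proof.** If $f''_-(x_0,u)>0$, then $\Gamma(t,\frac12,x_0,v)>0$ for small $t>0$ and $v$ near $u$. Apply Theorem 1 with $\gamma=\frac12$ and $q=\frac34$. $\square$

## 4 Examples

In both examples $X=R$ and $x_0=0$. The first shows that Theorem 1 covers functions for which (2) fails. Its case $p=2$ is the test function of [3, Example 3] with $\kappa=1$.

**Example 1** *Let $p>1$, $f(0)=0$, and $f(x)=|x|\bigl(1-\sin\frac1{|x|}\bigr)+|x|^p$ for $x\ne0$.*

For $v\ne0$ we have $Q(t,v)\ge t^{p-1}|v|^p$, with equality for some arbitrarily small values of $t$. Hence $f'_-(0,u)=0$ for every $u\ne0$. Since $Q(t,v)>0$, there is also $\gamma\in(0,\frac12)$ with $Q(\gamma t,v)<Q(t,v)$. By (1), condition (b) holds with $\alpha=|u|/2$ and $q=\frac12$.

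Now take any $q<1$, put $v=u$, and let $t$ be one of the values giving equality. Then (1) yields $\Gamma(t,\gamma,0,u)\le t^p|u|^p/(1-q)$ for all $\gamma\in(0,q)$. So (2) cannot be satisfied when $p>2$.

The second example shows that the restriction $q<1$ cannot be dropped in general, even under (2).

**Example 2** *Let $f(0)=0$, and $f(x)=x^2-2^{n+1}|x|$ for $2^{n-1}<|x|\le2^n$, where $n$ runs through the integers.*

Here $-3x^2\le f(x)\le-x^2$. Thus $f'_-(0,u)=0$ for all $u$, and $0$ is a strict maximizer. Given $t>0$ and $v\ne0$, choose $\gamma<1$ so close to $1$ that $t|v|$ and $\gamma t|v|$ lie in the same interval $(2^{n-1},2^n]$. Then (1) gives $\Gamma(t,\gamma,0,v)=t^2v^2$. For $u\ne0$ and $|v-u|\le|u|/2$, this implies (2) with $\varepsilon=u^2/4$.

## 5 Sufficient conditions, two refinements

For $p>2$ the function in Example 1 does not grow quadratically. The next theorem shows that (2) excludes all such functions.

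**Theorem 2** *Let the assumptions of Theorem 1 hold, with inequality (2) in condition (b). Then there is $C>0$ such that $f(x)\ge f(x_0)+C\|x-x_0\|^2$ for all $x$ near $x_0$.*

**Proof.** Otherwise there are $t_k\to+0$ and $v_k\in S$ with $Q(t_k,v_k)<t_k/k$, and we may assume $v_k\to u\in S$. Then $f'_-(x_0,u)\le0$, so $u$ satisfies (b) with (2). For large $k$, let $\gamma_k\in(0,q)$ correspond to $(t_k,v_k)$. By Theorem 1, $Q(\gamma_kt_k,v_k)>0$ for large $k$. Now (1) and (2) give $Q(t_k,v_k)>(1-q)\varepsilon t_k$. Hence $1/k>(1-q)\varepsilon$ for all large $k$, which is impossible. $\square$

The function in Example 2 is not lower semicontinuous, and this too is unavoidable.

**Theorem 3** *If $f$ is lower semicontinuous on a neighborhood of $x_0$, then Theorem 1 remains true with $q=1$ in condition (b).*

**Proof.** Follow the proof of Theorem 1 up to the definition of $A$; this part does not use $q<1$. Take $k$ so large that $f$ is also lower semicontinuous on $x_0+t_kB$. Since $f'_-(x_0,v)\ge0>c$, we have $\inf A>0$. The function $Q(\cdot,v)$ is lower semicontinuous on $(0,t_k]$, so $A$ is compact and $Q(\cdot,v)$ attains a minimum on $A$. This is also its minimum on $(0,t_k]$, contrary to (3). $\square$

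## 6 Necessary conditions

Formula (1) also gives the necessary conditions [3, Theorems 3 and 4], in any dimension. They involve the upper derivatives

$$f'_+(x_0,u)=\limsup_{s\to+0}Q(s,u),\qquad f''_+(x_0,u)=\limsup_{s\to+0}\frac{\Gamma(2s,\frac12,x_0,u)}{2s^2}.$$

The proofs of (a) and (c) below are those of [3], written in terms of slopes. In (b), a comparison of slopes again replaces the discrete Taylor formula.

**Theorem 4** *Let $X$ be a Banach space, let $f:X\to R\cup\{+\infty\}$ have a local minimum at $x_0\in\operatorname{int}\operatorname{dom}f$, and let $u\in X$. Then:*

*(a) $f'_+(x_0,u)\ge f'_-(x_0,u)\ge0$;*

*(b) $f'_+(x_0,u)=0$ implies $f''_+(x_0,u)\ge0$;*

*(c) $f'_-(x_0,u)=0$ implies $\displaystyle\limsup_{\gamma\to+0,\ v\to u}t^{-2}\,\Gamma(t,\gamma,x_0,v)\ge0$ for all small $t>0$.*

**Proof.** For all small $t>0$ and all $v\in u+B$ we have $0\le Q(t,v)<+\infty$. This gives (a).

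(b) If $f''_+(x_0,u)<0$, then (1) gives $Q(t,u)<Q(t/2,u)$ for all small $t$. For a fixed small $t$, the sequence $Q(2^{-n}t,u)$ is then nonnegative and strictly increasing. Hence $f'_+(x_0,u)>0$.

(c) By (1), for small $t$ and $v\in u+B$,

$$\frac{\Gamma(t,\gamma,x_0,v)}{t^2}\ge-\frac{Q(\gamma t,v)}{(1-\gamma)t}.$$

As $\gamma\to+0$ and $v\to u$, the upper limit of the right side is $-f'_-(x_0,u)/t=0$. $\square$

If the direction is also allowed to vary in the definitions of $f'_+$ and $f''_+$, both derivatives can only increase. In view of (a), Theorem 4 therefore holds for that variant as well.
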